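# Distributionally robust training can make neural posterior estimation arbitrarily overconfident

Claude

*Autonomous unpublished manuscript*

## Abstract

DRO-NPE (Laplante et al., 2026) seeks conservative posteriors by minimising the worst-case log loss over a Wasserstein ball of radius $\varepsilon$. We show that its guarantees cannot be strengthened to conservativeness. For a Gaussian mixture simulator in high dimension and a wide range of radii, the exact objective selects a posterior that ignores the data, and coverage tends to zero at every level. This happens in a well-specified model where standard NPE is asymptotically calibrated, even when the ball contains the true distribution. A separate example gives arbitrarily low coverage for the population version of the tractable objective. For unrestricted models, shifting the observation restores coverage under the centre of the ball. Finally, for well-specified models with Lipschitz loss gradients and a smooth data marginal, we improve the excess risk bound from order $\varepsilon$ to $\varepsilon^{4/3}$ when the ball contains the true distribution. This rate is optimal in the worst case over simulators.

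## 1 Introduction

Simulation-based inference (Cranmer et al., 2020) fits scientific models that can be sampled but whose likelihood cannot be evaluated. Neural posterior estimation (NPE; Papamakarios and Murray, 2016) does so by training a conditional density on simulated pairs. Its credible regions often cover the true parameter too rarely (Hermans et al., 2022), which has prompted several regularised objectives (Delaunoy et al., 2022; Falkiewicz et al., 2023).

Laplante et al. (2026) derive such an objective from distributionally robust optimisation (DRO). They prove that it bounds the population loss and, up to a constant, KL-based measures of miscoverage. They also obtain an excess risk bound that is linear in the radius. These results control the size of the coverage error but not its sign, and their evidence for conservativeness is empirical. Sharper generalisation bounds for Wasserstein DRO (Gao, 2023; Azizian et al., 2023) also concern the loss and leave the sign open.

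There is a reason to expect a favourable sign: minimising worst-case log loss amounts to maximising conditional entropy over the ambiguity set (Grünwald and Dawid, 2004; Farnia and Tse, 2016). However, that entropy is averaged over the adversary's data, while coverage is averaged over the simulator's. Closest to our question, Verma et al. (2024) observe that a maximum-entropy classifier can have unequal calibration errors across an ambiguity set. We ask how large the error can be, and in which direction, for a Wasserstein ball around the true distribution or a sample from it.

We give four results.

1. Exact DRO-NPE can collapse onto a rare, uninformative regime of a Gaussian mixture simulator, so that coverage vanishes at every level as the dimension grows (Theorem 3.1).
2. The tractable objective can have arbitrarily low coverage at any prescribed level, with one parameter, one data coordinate and unlimited simulations (Proposition 3.2).
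3. For an exact minimiser over all conditional densities, the credible region computed at a suitably shifted observation is conservative for the centre of the ball (Theorem 4.1).
4. For well-specified models in dimension $d$ with smoothness constant $h$, the worst-case excess risk has order $d^{1/3}(h\varepsilon^2)^{2/3}$. This holds when $h\varepsilon^2/d$ is small and the centre is within $\varepsilon/2$ of the truth (Theorems 5.1 and 5.2).

None of these contradicts a theorem of Laplante et al. They show how far those theorems can be improved.

## 2 Background

**NPE and its robust versions.** Let $P$ be the joint law of $z=(x,\theta)\in\mathbb R^d$, with data marginal $P_x$ and posterior density $p(\theta\mid x)$. Let $P_n$ be the empirical measure of $n$ independent draws. For a conditional density $q$ and a distribution $\nu$, write
$$\ell_q(z)=-\log q(\theta\mid x),\qquad \mathcal L(q;\nu)=\mathbb E_\nu\ell_q,\qquad \Omega(q;\nu)=\big(\mathbb E_\nu|\nabla_z\ell_q|^2\big)^{1/2}.$$
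Standard NPE minimises $\mathcal L(q;P_n)$ over a class $\mathcal Q$. The *exact* and *tractable* DRO-NPE objectives with centre $\nu$ are
$$\mathcal R_\varepsilon(q;\nu)=\sup_{W_2(\nu',\nu)\le\varepsilon}\mathcal L(q;\nu'),\qquad \mathcal J_\varepsilon(q;\nu)=\mathcal L(q;\nu)+\varepsilon\,\Omega(q;\nu).$$
In practice $\nu=P_n$, while $\nu=P$ represents unlimited simulations. A *$\xi$-minimiser* is an element of $\mathcal Q$ whose objective is within $\xi$ of the infimum.

**Coverage and excess risk.** A highest posterior density region (HPDR) $R_\alpha^q(x)$ is a set of $q(\cdot\mid x)$-mass $1-\alpha$ that lies between $\{q(\cdot\mid x)>\tau\}$ and $\{q(\cdot\mid x)\ge\tau\}$ for a threshold $\tau=\tau^q_\alpha(x)>0$. It has the least volume among sets of mass at least $1-\alpha$. The expected coverage and the excess risk are
$$C_\alpha(q)=P\big(\theta\in R^q_\alpha(x)\big),\qquad K(q)=\mathbb E_{x\sim P_x}\mathrm{KL}\big(p(\cdot\mid x)\,\|\,q(\cdot\mid x)\big).$$
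Laplante et al. (2026, Appendix A) show that $K(q)$ bounds their miscoverage and miscalibration metrics, and that
$$|C_\alpha(q)-(1-\alpha)|\le\sqrt{K(q)/2}.\tag{1}$$

Throughout, $c,C>0$ denote universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

## 3 Overconfidence of DRO-NPE

**A simulator with an uninformative regime.** Let $x,\theta\in\mathbb R^m$ and $\eta\in[e^{-m},1/2]$. The simulator has two regimes.

- With probability $1-\eta$, draw $\theta\sim N(0,I)$ and $x\mid\theta\sim N(\tfrac35\theta,\tfrac{16}{25}I)$.
- With probability $\eta$, draw $\theta\sim N(0,\tfrac14I)$ and, independently, $x\sim N(0,I)$.

In both regimes $x\sim N(0,I)$, so the posterior is
$$p(\cdot\mid x)=\eta\,N(0,\tfrac14I)+(1-\eta)\,N(\tfrac35x,\tfrac{16}{25}I).$$
It belongs to the five-parameter mixture density model $\mathcal M$ given by
$$q(\cdot\mid x)=w(x)\,N(0,r^2I)+(1-w(x))\,N(bx,s^2I),\qquad \operatorname{logit}w(x)=a|x|^2+a_0m,$$
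where $r,s\in[\frac14,2]$, $b\in[0,1]$ and $a,a_0\in[-1,1]$.

**Theorem 3.1 (Collapse of the exact objective).** *Let $P$ be this simulator and let $0<\varepsilon\le c\sqrt m$. Let $\hat q$ be a $\xi$-minimiser of $\mathcal R_\varepsilon(\cdot;\nu)$ over $\mathcal Q$, in either of the following settings.*

*(a) $\mathcal Q$ is any class containing $\mathcal M$, and $\nu$ is any centre with $W_2(\nu,P)\le\varepsilon/2$. Put $E=C\sqrt m\,W_2(\nu,P)$.*

*(b) $\mathcal Q=\mathcal M$ and $\nu=P_n$. Given $\delta\in(0,1)$, put $E=Cm/(\delta\sqrt n)$. The conclusions then hold with probability at least $1-\delta-C/n$, simultaneously for all admissible $\varepsilon$, $\xi$ and $\hat q$.*

*For some $r\in[\frac12,\frac35]$,*
$$\mathbb E_{x\sim P_x}\mathrm{KL}\big(N(0,r^2I)\,\|\,\hat q(\cdot\mid x)\big)\le\Gamma:=\frac{\xi+E+e^{-c\varepsilon^4/m}}{\eta},\tag{2}$$
*and for every $\alpha\in(0,1)$,*
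$$C_\alpha(\hat q)\le\eta+\frac{2e^{-cm}+\sqrt\Gamma}{\alpha}.\tag{3}$$
*On the event in (b), standard NPE over $\mathcal M$ has excess risk at most $E$.*

The proof is in Appendix A.1. For a concrete case of (b), take
$$\eta=1/m,\qquad n\ge m^5,\qquad \delta=m^{-1/4},\qquad \xi=0,\qquad m^{1/3}\le\varepsilon\le c\sqrt m.$$
As $m\to\infty$, the coverage of standard NPE tends to $1-\alpha$ by (1), while that of DRO-NPE tends to zero.

The perturbation per coordinate is of order $\varepsilon/\sqrt m$, so it may itself tend to zero. For large enough $n$ the ball contains $P$, and the upper bound in Theorem 4.1 of Laplante et al. is then valid. Part (b) allows any data-dependent radius in the stated range. Part (a) shows that neither a richer model nor unlimited simulations removes the failure.

**Why the collapse occurs.** In the informative regime, the adversary raises conditional entropy by moving $x$ and $\theta$ apart. The optimal move shrinks the variance of $x$ by a relative amount of order $\varepsilon^2/m$. In the uninformative regime, moving $x$ gains nothing.

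When $\varepsilon^2/m\gg m^{-1/2}$, the two perturbed regimes therefore occupy different spherical shells in data space. Real observations lie on the outer shell, where only the uninformative regime remains. The robust posterior assigns that regime probability close to one, although its true probability is $\eta$.

**The tractable objective.** The next result uses a different simulator; see Appendix A.2.

**Proposition 3.2.** *For every $\alpha,\eta\in(0,1)$ and $\varepsilon>0$, there is an absolutely continuous $P$ on $\mathbb R\times\mathbb R$ with the following property. Among positive $C^1$ conditional densities with $P$-integrable loss, $\mathcal J_\varepsilon(\cdot;P)$ has a unique minimiser $\hat q$, and $C_\alpha(\hat q)\le\eta$.*

## 4 A coverage guarantee at a shifted observation

The explanation above suggests that the robust posterior is being read at the wrong data point. We now make this precise for every simulator.

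The dual form of the exact objective (Gao and Kleywegt, 2023) minimises $\lambda\varepsilon^2+\mathbb E_\nu\ell^\lambda_q$ over $q$ and $\lambda\ge0$, where
$$\ell_q^\lambda(z)=\sup_{z'}\{\ell_q(z')-\lambda|z'-z|^2\}.$$
We apply the same transformation to the HPDR threshold:
$$\kappa_\alpha(x)=\sup_{x'}\{-\log\tau^q_\alpha(x')-\lambda|x'-x|^2\}.$$

**Theorem 4.1.** *Fix a distribution $\nu$, $\lambda\ge0$ and $\alpha\in(0,1)$. Let $q>0$ be a $\xi$-minimiser of $\mathbb E_\nu\ell_q^\lambda$ over all conditional densities, with $\ell^\lambda_q\in L^1(\nu)$. Then for every $t>0$,*
$$\nu\big(\ell_q^\lambda(x,\theta)\le\kappa_\alpha(x)+t\big)\ge1-\alpha-\frac t8-\frac\xi t.$$
*If $\xi=0$ and a measurable map $S_\alpha$ attains the supremum defining $\kappa_\alpha$, then*
$$\nu\Big(q\big(\theta\mid S_\alpha(x)\big)\ge\tau^q_\alpha\big(S_\alpha(x)\big)\Big)\ge1-\alpha.$$
*If the adversary may move only $\theta$, so that both suprema are restricted to $x'=x$, the same statements hold with $S_\alpha(x)=x$.*

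The proof is in Appendix B. The theorem says that the HPDR at $S_\alpha(x)$, with ties included, is conservative. Its last statement identifies the perturbation of the data as the cause of the collapse in Theorem 3.1. Ambiguity sets that hold one variable fixed are also used by van Maarschalkerwaart et al. (2026) for inverse problems.

The guarantee concerns the centre $\nu$. It gives true coverage when $\nu=P$, and coverage of the training pairs when $\nu=P_n$.

## 5 Sharp rates for excess risk and miscoverage

Suppose the loss gradients are $h$-Lipschitz and the ball contains $P$. For a well-specified model, Laplante et al. (2026, Appendix B.3) prove
$$K(\hat q)\le2\varepsilon\,\Omega(p;P)+4h\varepsilon^2.\tag{4}$$
We improve the exponent under one further condition, on the data marginal.

**Assumption 5.1.** $P$ has finite second moments and a positive density on $\mathbb R^d$. The functions $\ell_p$ and $\ell_q$, $q\in\mathcal Q$, have $h$-Lipschitz gradients. The density $p_x$ of $P_x$ is $C^2$ and satisfies $-\nabla^2\log p_x\preceq hI$.

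The last condition holds whenever the simulator ends by adding independent $N(0,\sigma^2I)$ noise with $\sigma^2\ge1/h$. In this section, a *DRO-NPE estimator* is any $h\varepsilon^2$-minimiser of either $\mathcal R_\varepsilon(\cdot;\nu)$ or $\mathcal J_\varepsilon(\cdot;\nu)$. Proofs are in Appendix C.

**Theorem 5.1 (Upper bound).** *Suppose Assumption 5.1 holds, and let $\bar\varepsilon=\varepsilon+W_2(\nu,P)<\infty$. Every DRO-NPE estimator satisfies*
$$K(\hat q)\le2\inf_{q\in\mathcal Q}K(q)+C\big[d^{1/3}(h\bar\varepsilon^2)^{2/3}+h\bar\varepsilon^2\big].$$

For $d>4$, the radius prescribed by Laplante et al. has order $n^{-1/d}$. In a well-specified model, the excess risk bound then improves from $n^{-1/d}$ to $n^{-4/(3d)}$.

**Theorem 5.2 (Lower bound).** *Let $d=2m$, $\alpha\in(0,1)$, and $h,\varepsilon>0$ with $h\varepsilon^2\le cd$. There are a simulator $P$ and a conditional density $q'$ such that $\{p,q'\}$ satisfies Assumption 5.1, and the following hold for every centre with $W_2(\nu,P)\le\varepsilon/2$.*

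*(a) For every class that contains $q'$ and satisfies Assumption 5.1, every DRO-NPE estimator has*
$$K(\hat q)\ge c\,d^{1/3}(h\varepsilon^2)^{2/3}.$$

*(b) For $\mathcal Q=\{p,q'\}$, every DRO-NPE estimator has*
$$\operatorname{logit}C_\alpha(\hat q)\le\operatorname{logit}(1-\alpha)-c\,d^{1/6}(h\varepsilon^2)^{1/3}.$$

Part (a) applies to the class of all conditional densities with $h$-Lipschitz loss gradients. It matches Theorem 5.1 in each of $d$, $h$ and $\varepsilon$.

By (1) and part (b), the worst-case coverage error of well-specified models in this regime has order $\min\{1,d^{1/6}(h\varepsilon^2)^{1/3}\}$ for fixed $\alpha$. It is attained on the overconfident side. The simulator depends on $(d,h,\varepsilon,\alpha)$, so faster rates for a fixed simulator are not excluded.

**The condition on the marginal is needed.** Take $x\sim N(0,\varepsilon^2)$, $p(\cdot\mid x)=N(x,1)$ and $q'(\cdot\mid x)=N(\sqrt{\varepsilon/2},1)$. Both losses have $2$-Lipschitz gradients, and
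$$K(q')=\varepsilon/4+O(\varepsilon^2),\qquad \Omega(p;P)=\sqrt2,\qquad \Omega(q';P)=1+O(\varepsilon).$$
Since $5/4<\sqrt2$, the tractable objective centred at $P$ prefers $q'$ to $p$ for small $\varepsilon$. So does the exact objective, which differs from it by $O(\varepsilon^2)$. Without the condition, the order $\varepsilon$ in (4) cannot be improved.

## 6 Conclusion

Controlling the worst-case log loss does not make credible regions conservative, and increasing the radius can destroy coverage. Two positive statements remain: a coverage guarantee at a shifted observation for unrestricted models, and a sharp two-sided error rate under smoothness.

Our results concern minimisers of the objectives, and do not describe the training of a particular flow. Selecting the radius by held-out calibration, as Laplante et al. do in their experiments, can avoid the harmful radii. Our examples show that containment of $P$ in the ball is no substitute for that check. Extending Theorem 4.1 to restricted models and out-of-sample coverage remains open.

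---

# Appendix

Appendix A proves the two overconfidence results. Appendix B proves the shifted coverage guarantee, and Appendix C proves the rates.

## A Theory: overconfidence

### A.1 Proof of Theorem 3.1

Let $B=1$ in the informative regime and $B=0$ otherwise. The label is used only in the proof. Write $K_r(q)$ for the left side of (2) with $q$ in place of $\hat q$.

We solve the robust problem for each regime separately, then join the solutions with a gate in $|x|^2$. Gaussian saddle points of a similar kind appear for squared loss in Shafieezadeh-Abadeh et al. (2018).

**Construction.** For $u\in(0,u_0]$, set
$$b=\tfrac35-u,\qquad v=\tfrac{16}{25}+u^2,\qquad k=\frac{u}{bv},\qquad A=1+k(1+b^2),$$
$$s^2=A^2v,\qquad D=\frac{u^2}{v},\qquad \lambda=\frac1{2kvA}.$$
Let $r>\frac12$ solve $r(r-\frac12)=kvA$. Choose the universal constant $u_0$ small enough that $b\ge\frac12$, $r\le\frac35$, $s\le2$ and $\lambda\ge A$. Then
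$$k\asymp r-\tfrac12\asymp u,\qquad D\asymp u^2,\qquad\lambda\asymp1/u.$$

Let $\ell_1$ and $\ell_0$ be the losses of $N(bx,s^2I)$ and $N(0,r^2I)$. With $y=\theta-bx$ and $x^*=x-kby$, define
$$T_1z=(x^*,\ \theta+ky),\qquad T_0z=(x,\ 2r\theta).$$
Uniformly in $\eta$, these maps satisfy
$$|T_Bz-z|\le Cu|z|,\qquad \mathbb E|T_Bz-z|^2\asymp mu^2.\tag{5}$$

Put $a=D/32$ and $\beta=D/8$. Let $q^\circ\in\mathcal M$ have the two components above and the gate
$$\operatorname{logit}w(x)=a\big(|x|^2-m(1-D/2)\big).$$
Finally, write $\operatorname{sp}(t)=\log(1+e^t)$ and define $\Lambda(z,B)=\ell_B(T_Bz)+\operatorname{sp}(G_B)$, where
$$G_1=a\big((1+\beta)|x^*|^2-m(1-D/2)\big),\qquad G_0=a\big(m(1-D/2)-(1-\beta)|x|^2\big).$$

**Lemma A.1.** *For all $z,z'$ and $B\in\{0,1\}$,*
$$\ell_{q^\circ}(z')-\lambda|z'-z|^2\le\Lambda(z,B)-\lambda|T_Bz-z|^2.$$

*Proof.* Consider the quadratic $z'\mapsto\ell_1(z')-\lambda|z'-z|^2$. At $z'=T_1z$, the residual $\theta'-bx'$ equals $Ay$. Hence
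$$\nabla\ell_1(T_1z)=\frac{(-by,\,y)}{Av}=2\lambda(T_1z-z),$$
so $T_1z$ is a stationary point. The largest eigenvalue of the Hessian is $(1+b^2)/s^2-2\lambda=-2\lambda/A\le-2$. Therefore
$$\ell_1(z')-\lambda|z'-z|^2\le\ell_1(T_1z)-\lambda|T_1z-z|^2-|x'-x^*|^2.\tag{6}$$

For $\ell_0$, the identity $2\lambda r(r-\frac12)=1$ makes $\theta'=2r\theta$ stationary and gives $1/r^2<2\lambda$. Since $\lambda\ge1$,
$$\ell_0(z')-\lambda|z'-z|^2\le\ell_0(T_0z)-\lambda|T_0z-z|^2-|x'-x|^2.\tag{7}$$

Next, Young's inequality gives
$$|x'|^2\le(1+\beta)|x^*|^2+(1+\beta^{-1})|x'-x^*|^2,\qquad |x'|^2\ge(1-\beta)|x|^2-\beta^{-1}|x'-x|^2.$$
The function $\operatorname{sp}$ is increasing and $1$-Lipschitz, and $a(1+\beta^{-1})\le1$. It follows that
$$-\log(1-w(x'))\le\operatorname{sp}(G_1)+|x'-x^*|^2,\qquad-\log w(x')\le\operatorname{sp}(G_0)+|x'-x|^2.$$
Add these to (6) and (7), respectively. The claim follows because $\ell_{q^\circ}\le\ell_1-\log(1-w)$ and $\ell_{q^\circ}\le\ell_0-\log w$. ∎

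Integrating the lemma along a coupling shows that, for any radius $\rho$ and any distribution $\mu$ of labelled points with finite second moments,
$$\mathcal R_\rho(q^\circ;\mu)\le\mathbb E_\mu\Lambda+\lambda\big(\rho^2-\mathbb E_\mu|T_Bz-z|^2\big).\tag{8}$$

**Lemma A.2.** *Let $F_{q,u}(z,B)=\ell_q(T_Bz)-\Lambda(z,B)$. For every conditional density $q$,*
$$\mathbb E_PF_{q,u}\ge\eta K_r(q)-e^{-mD^2/128}.$$

*Proof.* Given $B=1$, each coordinate satisfies $\operatorname{Var}(y_j)=v$ and $\operatorname{Cov}(x_j,y_j)=u=kbv$. Thus $x^*\sim N(0,(1-D)I)$ is independent of $y$. The parameter component of $T_1z$ is $bx^*+Ay$, so its conditional law given $x^*$ is $N(bx^*,s^2I)$.

Given $B=0$, the point $T_0z$ has law $P_x\otimes N(0,r^2I)$. In each regime, the mean of $\ell_q(T_Bz)-\ell_B(T_Bz)$ is therefore an expected KL divergence. Discarding the term for $B=1$ gives
$$\mathbb E[\ell_q(T_Bz)-\ell_B(T_Bz)]\ge\eta K_r(q).$$

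It remains to bound $\mathbb E\operatorname{sp}(G_B)\le\mathbb Ee^{G_B}$. For $\gamma\sim N(0,I_m)$ and $|t|\le\frac14$, we have $\log\mathbb Ee^{t|\gamma|^2}\le m(t+2t^2)$. Also $(1+\beta)(1-D)\le1-7D/8$. In both regimes we obtain
$$\log\mathbb E[e^{G_B}\mid B]\le ma\big(-\tfrac38D+2a\big)\le-mD^2/128.\qquad∎$$

*Proof of (2) in setting (a).* Let $W=W_2(\nu,P)$. By (5) and continuity, some $u\in(0,u_0]$ satisfies $\mathbb E|T_Bz-z|^2=(\varepsilon-W)^2$, and then $u\asymp\varepsilon/\sqrt m$. The law of $T_Bz$ lies within $\varepsilon$ of $\nu$. The triangle inequality and (8) give
$$\mathbb E\ell_{\hat q}(T_Bz)\le\mathcal R_\varepsilon(\hat q;\nu)\le\mathcal R_{\varepsilon+W}(q^\circ;P)+\xi\le\mathbb E\Lambda+4\lambda\varepsilon W+\xi.$$
Since $\lambda\varepsilon\le C\sqrt m$ and $mD^2\ge c\varepsilon^4/m$, Lemma A.2 yields (2).

*Proof of (2) in setting (b).* Every coefficient in $T_B$ and $\Lambda$ extends smoothly to $u=0$, since $\lambda$ does not appear in them. The loss of $q\in\mathcal M$ is minus the log-sum-exp of its two weighted log densities. Consequently $|F_{q,u}|\le M(z):=C(m+|z|^2)$, and $F_{q,u}$ is $M(z)$-Lipschitz in $u$ and the five parameters of $q$.

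For a class indexed by a fixed box in $\mathbb R^6$ with envelope and Lipschitz constant $M$, the expected uniform deviation of empirical means is at most $C\|M\|_{L^2}/\sqrt n$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). By Markov's inequality, with probability at least $1-\delta$,
$$\sup_{q\in\mathcal M,\ u\in[0,u_0]}\big|\mathbb E_{P_n}F_{q,u}-\mathbb E_PF_{q,u}\big|\le E/2.\tag{9}$$

By Chebyshev's inequality, with probability at least $1-C/n$ we also have $\mathbb E_{P_n}|z|^2\le4m$, and $\mathbb E_{P_n}|T_Bz-z|^2\ge c_0m$ at $u=u_0$. Here $c_0>0$ is universal. Work on the intersection of these events.

For any $\varepsilon^2\le c_0m$, continuity gives a $u$ with $\mathbb E_{P_n}|T_Bz-z|^2=\varepsilon^2$, and (5) gives $u\ge c\varepsilon/\sqrt m$. The transported sample lies in the ball, so (8) implies
$$\mathbb E_{P_n}\ell_{\hat q}(T_Bz)\le\mathcal R_\varepsilon(q^\circ;P_n)+\xi\le\mathbb E_{P_n}\Lambda+\xi.$$
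Combining this with (9) and Lemma A.2 proves (2).

Finally, $\ell_q-\ell_p=F_{q,0}-F_{p,0}$. Hence (9) also bounds the excess risk of standard NPE by $E$.

*Proof of (3).* Let $\mathbb B=\{|\theta|\le0.7\sqrt m\}$. Chernoff bounds give
$$N(0,r^2I)(\mathbb B^c)\le e^{-cm},\qquad N(0,\tfrac{16}{25}I)(\mathbb B)\le e^{-cm}.$$
By (2) and the inequalities of Pinsker, Jensen and Markov,
$$P_x\big(\hat q(\mathbb B^c\mid x)>\alpha\big)\le(e^{-cm}+\sqrt\Gamma)/\alpha.$$

For every other $x$, the HPDR has volume at most that of $\mathbb B$. Among sets of a given volume, an isotropic Gaussian gives the most mass to a ball about its mean. The component $N(\frac35x,\frac{16}{25}I)$ thus gives the HPDR mass at most $e^{-cm}$, and the true posterior gives it at most $\eta+e^{-cm}$. Averaging over $x$ proves (3). ∎

### A.2 Proof of Proposition 3.2

We first choose the minimiser and then construct the simulator. Implicit constants here may depend on $\alpha$ and $\eta$.

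**The minimiser.** Set
$$w(x)=1-(1-\tfrac\alpha2)e^{-x^2},\qquad V(x)=1-e^{-x^2},\qquad\sigma=we^V\in[\tfrac\alpha2,e].$$
Choose $L$ with $N(0,e^2)((-L,L))>1-\eta/4$. Let $g$ be a smooth density supported in $[L,L+\alpha/8]$, and define
$$q(\theta\mid x)=w(x)\,N(\theta;0,\sigma(x)^2)+(1-w(x))\,g(\theta),\qquad f=\log q.$$
Off the support of $g$,
$$f=-V(x)-\frac{\theta^2}{2\sigma(x)^2}-\tfrac12\log2\pi<0.\tag{10}$$

If $w(x)<3\alpha/4$, the set $\{q(\cdot\mid x)>1\}$ has mass at least $1-w(x)-\alpha/8>1-\alpha$. The HPDR threshold then exceeds one. By (10), no point of
$$U=\{(x,\theta):w(x)<3\alpha/4,\ |\theta|<L\}$$
is covered. The set $U$ is an open neighbourhood of the origin.

**The simulator.** Let $\Phi_t$ be the flow of $\dot z=\nabla f(z)$. We have $|\nabla f|=O(1+\theta^2)$, and (10) gives $|\theta_t|\le\max\{|\theta_0|,L+1\}$. The flow therefore exists for all $t\ge0$.

If $|\theta_0|<L$, then $\theta_t$ decays exponentially and $\dot x_t=-2x_te^{-x_t^2}+O(\theta_t^2)$. The error term is integrable in time, so $x_t$ is bounded. The coefficient $2e^{-x_t^2}$ is then bounded below, and $\Phi_t(z)\to0$.

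Choose $\mu=N(x_0,1)$ with $\mathbb E_\mu w>1-\eta/4$. Then $Q=\mu(dx)\,q(\theta\mid x)\,d\theta$ gives $\{|\theta|<L\}$ mass above $1-\eta/2$. Let $P$ be the law of $\Phi_T(z)$, where $z\sim Q$ and $T$ is an independent exponential time with mean $t_0$. Each $\Phi_t$ is a diffeomorphism onto its image, so $P$ is absolutely continuous. For large $t_0$ we have $P(U)\ge1-\eta$, and hence $C_\alpha(q)\le\eta$.

**Optimality.** The bounds above give $f\in L^1(P)$ and $0<\Omega(q;P)<\infty$. Put $\varepsilon_0=t_0\Omega(q;P)$. Let $q'$ be a competitor with finite objective, and write $\phi=\log(q'/q)$. Differentiating along the flow and applying Fubini's theorem,
$$\mathbb E_P\phi-\mathbb E_Q\phi=\int_0^\infty e^{-t/t_0}\,\mathbb E_Q\big[(\nabla\phi\cdot\nabla f)\circ\Phi_t\big]\,dt=t_0\,\mathbb E_P[\nabla\phi\cdot\nabla f].$$
The integral converges absolutely because both gradients lie in $L^2(P)$. This also shows that $\phi\in L^1(Q)$.

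By Cauchy–Schwarz, $\varepsilon_0\big(\Omega(q';P)-\Omega(q;P)\big)\ge t_0\,\mathbb E_P[\nabla\phi\cdot\nabla f]$. Hence
$$\mathcal J_{\varepsilon_0}(q';P)-\mathcal J_{\varepsilon_0}(q;P)\ge-\mathbb E_Q\phi=\mathbb E_{x\sim\mu}\mathrm{KL}\big(q(\cdot\mid x)\,\|\,q'(\cdot\mid x)\big),$$
which is positive unless $q'=q$.

Finally, rescale $z$ by $\varepsilon/\varepsilon_0$. This adds a constant to $\mathcal L$, multiplies $\Omega$ by $\varepsilon_0/\varepsilon$, and preserves coverage. It gives the claim at radius $\varepsilon$. ∎

## B Theory: coverage at a shifted observation

*Proof of Theorem 4.1.* Write $\tau=\tau_\alpha^q(x)$. We raise the density below the threshold by a factor of up to $e^t$, without crossing the threshold:
$$\tilde q=\max\{q,\min\{e^tq,\tau\}\}.$$
The set $\{q<\tau\}$ has $q$-mass at most $\alpha$. For every $x$, it follows that
$$1\le\int\tilde q\,d\theta\le Z:=1+\alpha(e^t-1).$$

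Let $q_t$ be the normalisation of $\tilde q$. Then
$$\ell_{q_t}\le\log Z+\min\{\ell_q,\max\{\ell_q-t,-\log\tau\}\}.$$
Evaluate this at $z'$, subtract $\lambda|z'-z|^2$ and take the supremum. We obtain
$$\ell^\lambda_{q_t}\le\log Z+\min\{\ell_q^\lambda,\max\{\ell^\lambda_q-t,\kappa_\alpha\}\}\le\log Z+\ell^\lambda_q-t\,\mathbf 1\{\ell^\lambda_q>\kappa_\alpha+t\}.$$
Near-optimality of $q$ and Hoeffding's lemma now give
$$t\,\nu(\ell_q^\lambda>\kappa_\alpha+t)\le\log Z+\xi\le\alpha t+t^2/8+\xi.$$
This is the first claim.

If $\xi=0$, letting $t\downarrow0$ gives $\nu(\ell_q^\lambda\le\kappa_\alpha)\ge1-\alpha$. On this event, with $x'=S_\alpha(x)$,
$$\ell_q(x',\theta)-\lambda|x'-x|^2\le\ell^\lambda_q(x,\theta)\le-\log\tau_\alpha^q(x')-\lambda|x'-x|^2.$$
Hence $q(\theta\mid x')\ge\tau^q_\alpha(x')$. Every step remains valid when the suprema are restricted to $x'=x$. ∎

## C Theory: excess risk and miscoverage

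We begin with two consequences of Taylor's theorem. Write $W=W_2(\nu,P)$, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm. If $\nabla f$ is $H$-Lipschitz, expanding along an optimal coupling gives
$$|\mathbb E_\nu f-\mathbb E_Pf|\le W\|\nabla f\|_P+\tfrac H2W^2,\qquad\big|\|\nabla f\|_\nu-\|\nabla f\|_P\big|\le HW.\tag{11}$$

The same expansion gives $\mathcal R_\varepsilon\le\mathcal J_\varepsilon+h\varepsilon^2/2$. Moving each point by $\varepsilon\nabla\ell_q/\Omega(q;\nu)$, or not at all if $\Omega(q;\nu)=0$, gives $\mathcal R_\varepsilon\ge\mathcal J_\varepsilon-h\varepsilon^2/2$; compare Gao (2023). Every DRO-NPE estimator therefore satisfies
$$\mathcal J_\varepsilon(\hat q;\nu)\le\mathcal J_\varepsilon(q;\nu)+2h\varepsilon^2\qquad\text{for all }q\in\mathcal Q.\tag{12}$$

### C.1 Proof of Theorem 5.1

The improvement over (4) comes from bounding the gradient of a *difference* of losses by the excess risk. The proof of the next lemma takes one Wasserstein gradient step for the KL divergence, a device also used in arXiv:2612.27425.

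**Lemma C.1.** *Under Assumption 5.1, every $q\in\mathcal Q$ satisfies*
$$\mathcal I(q):=\mathbb E_P|\nabla\ell_q-\nabla\ell_p|^2\le6h\big(\sqrt{dK(q)}+K(q)\big).$$

*Proof.* Let $V=\ell_p-\log p_x$, $U=\ell_q-\log p_x$ and $g=U-V$. Both $e^{-V}$ and $e^{-U}$ are probability densities. The functions $V-h|z|^2$ and $U-h|z|^2$ are concave, and $\nabla g$ is $2h$-Lipschitz.

For every vector $v$,
$$1=\int e^{-V(z+v)}\,dz\ge\mathbb E_Pe^{-v\cdot\nabla V-h|v|^2},$$
so $\nabla V\in L^2(P)$. The field $e^{-V}\nabla g$ and its divergence are then integrable, which gives $\mathbb E_P[\nabla V\cdot\nabla g]=\mathbb E_P\Delta g$.

For $0<s\le1/(4h)$, the map $T=\mathrm{id}-s\nabla g$ is a bi-Lipschitz bijection. Change of variables and Jensen's inequality give
$$\mathbb E_P\big[V-U\circ T+\log\det(I-s\nabla^2g)\big]\le0.$$
We bound the two parts from below by
$$V-U\circ T\ge-g+s\nabla U\cdot\nabla g-hs^2|\nabla g|^2,\qquad \log\det(I-s\nabla^2g)\ge-s\Delta g-4dh^2s^2.$$
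The second bound holds almost everywhere and uses $\log(1-t)\ge-t-t^2$ for $|t|\le\frac12$.

Substituting $\nabla U=\nabla V+\nabla g$, the Laplacian terms cancel and leave
$$\tfrac34\mathcal I(q)\le K(q)/s+4dh^2s.$$
Take $s=\min\{1/(4h),\sqrt{K(q)/d}/(2h)\}$, or let $s\downarrow0$ if $K(q)=0$. ∎

Now fix $q\in\mathcal Q$ and put $f=\ell_{\hat q}-\ell_q$. By (12) and the triangle inequality, $\mathbb E_\nu f\le\varepsilon\|\nabla f\|_\nu+2h\varepsilon^2$. Applying (11) with $H=2h$,
$$K(\hat q)-K(q)\le\bar\varepsilon\Big(\sqrt{\mathcal I(\hat q)}+\sqrt{\mathcal I(q)}\Big)+2h\bar\varepsilon^2.$$
For each of the two densities, Lemma C.1 and Young's inequality give
$$\bar\varepsilon\sqrt{\mathcal I}\le\sqrt{6h\bar\varepsilon^2}\,\big((dK)^{1/4}+K^{1/2}\big)\le\tfrac13K+C\big[d^{1/3}(h\bar\varepsilon^2)^{2/3}+h\bar\varepsilon^2\big].$$
Rearrange and take the infimum over $q$. ∎

### C.2 Proof of Theorem 5.2

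We use a small, rapid oscillation, which separates KL divergence from Fisher information; see Wibisono (2025) for a related example.

**Construction.** Put $v=h\varepsilon^2/m$, $a=c_1v^{1/3}\le1$ and $\omega^2=h/(4a)$, with $c_1$ chosen below. Let $L$ be a multiple of $2\pi/\omega$. For $|t|\le a$, define a density on $\mathbb R$ and a conditional density by
$$f_t(y)\propto\exp\Big(t\sin\omega y-\tfrac h8(|y|-L)_+^2\Big),\qquad q_t(\theta\mid x)=\prod_{j=1}^mf_t(\theta_j-x_j).$$
Let $P_x=N(0,I/h)$, $p=q_a$ and $q'=q_{-a/12}$. Since $(\log f_t)'$ is $h/2$-Lipschitz, Assumption 5.1 holds.

Let $\pi_t$ be the law on the circle with density proportional to $e^{t\sin\varphi}$. Under $f_t$, conditionally on $|y|\le L$, the phase $\omega y$ has law $\pi_t$. As $L\to\infty$ with the other parameters fixed, the tails contribute $O(1/L)$ to the quantities below. Thus
$$\Omega(p;P)^2\to\Omega_\infty^2:=2ma^2\omega^2\,\mathbb E_{\pi_a}\cos^2\varphi\asymp mah,\qquad\Omega(q';P)\to\Omega_\infty/12,$$
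$$K(q')\to m\,\mathrm{KL}(\pi_a\|\pi_{-a/12})\le ma^2.$$
The last bound holds because the log normalising constant of $\pi_t$ has second derivative at most one.

**Part (a).** Apply (12) with $q=q'$, and apply (11) to each loss separately. Using $K(\hat q)\ge0$ and $W\le\varepsilon/2$, we get
$$\Omega(\hat q;P)\le2K(q')/\varepsilon+3\,\Omega(q';P)+7h\varepsilon.$$
The right side depends on neither $\nu$ nor $\mathcal Q$. Its limit as $L\to\infty$ is at most
$$\Omega_\infty/4+\sqrt{mah}\,\big(2c_1^{3/2}+7c_1^{-1/2}v^{1/3}\big).$$

Choose $c_1$ small, then require $v$ to be below a small universal constant, and finally take $L$ large. This gives $\Omega(\hat q;P)\le\Omega(p;P)/2$. By the triangle inequality,
$$\mathcal I(\hat q)\ge\Omega(p;P)^2/4\ge cmah.$$
Lemma C.1 then yields $\sqrt{2mK(\hat q)}+K(\hat q)\ge cma$. Since $a\le1$,
$$K(\hat q)\ge cma^2\asymp d^{1/3}(h\varepsilon^2)^{2/3}.$$

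**Part (b).** Part (a) forces $\hat q=q'$. Let $S=\sum_j\sin\varphi_j$ with independent $\varphi_j\sim\pi_t$, and let $F_s(t)=\Pr_t(S\le s)$. For $|s|<m$,
$$\frac{d}{dt}\operatorname{logit}F_s(t)=\mathbb E_t[S\mid S\le s]-\mathbb E_t[S\mid S>s]\le-\mathbb E_t|S-s|\le-\tfrac12\mathbb E_t|S-\mathbb E_tS|.$$

For $|t|\le1$, the variance of $S$ is at least $cm$ and its fourth central moment is at most $Cm^2$. Hölder's inequality gives $\mathbb E_t|S-\mathbb E_tS|\ge c\sqrt m$. Integrating in $t$,
$$\operatorname{logit}F_s(a)\le\operatorname{logit}F_s(-a/12)-ca\sqrt m.$$

Within the cube $\theta-x\in[-L,L]^m$, the density $q'$ is proportional to $e^{-aS/12}$. Its HPDR therefore meets the cube in $\{S\le s_L\}$ for some $s_L$, up to a null set. The cube has mass $1-o(1)$ under both $p$ and $q'$ as $L\to\infty$. Hence
$$F_{s_L}(-a/12)\to1-\alpha,\qquad C_\alpha(q')=F_{s_L}(a)+o(1).$$
Since $a\sqrt m\asymp d^{1/6}(h\varepsilon^2)^{1/3}$, the claim follows for large $L$. ∎
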